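# Optimal Accuracy of Coordinate-Free Multi-Agent Optimization with Inexact Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately $m$ agents can minimize the mean of their private convex Lipschitz functions over a ball when each transmitted vector carries an adversarial error of level $\delta$ and a centred random error of level $\sigma$. We consider coordinate-free methods in dimension at least two and measure the expected error of the worst agent after $T$ rounds. Let $\rho$ be the largest, over pairs of agents, of the least cost $\delta\|\varphi\|_1+\sigma\|\varphi\|_2/\sqrt T$ of a unit flow $\varphi$ between them. On every connected network the worst-case error is at least a constant times $\min\{1,\rho\}$, and a penalty method with averaging attains $O(\rho+m^2(1+\sigma^2m)/T)$. On the cycle, in sufficiently high dimension and for $T\ge\sigma^2m\ln^4m$, the optimal error has order $\min\{1,\,m\delta+\sigma\sqrt{m/T}+m/T\}$. If the errors are small, bounded and the same for all receivers of a message, the best limiting error is zero on non-bipartite networks and of order $\delta$ on bipartite ones.

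*MS Classification:* 90C25, 90C60, 68W15, 93A14

## 1. Introduction

In many large systems the terms of the objective are stored in different places and cannot be gathered. A standard model is
$$
\min_{v\in B}\ f(v)=\frac1m\sum_{i=1}^m f_i(v), \tag{1.1}
$$
where $B$ is the unit ball of $\mathbb R^n$ and only agent $i$ knows the convex function $f_i$. Private constraints, even inconsistent ones, enter through penalty terms. The agents occupy the vertices of a connected graph $G$ and exchange vectors with their neighbours.

Konnov [1] proposed a decentralized penalty method for such problems. He argued that its limited precision is no real drawback, since transmission errors should prevent any iterative method from being precise, and he tested it on a cycle with persistently perturbed messages. This leaves two questions. What precision do inexact links permit? Does the penalty method reach it?

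Earlier work on noisy links mostly analyses particular schemes; see [2] for a survey. Methods with two step sizes converge under centred noise [3], with mean-square error $O(T^{-1/2})$ on smooth strongly convex problems [4]. Exchange of differences is studied in [5], and primal-dual schemes under random or persistent perturbations in [6, 7]. For plain averaging, the scheme of [8] needs a number of rounds nearly proportional to the diameter on several families of graphs. Lower bounds are known for exact links [9, 10] and for protocols with arbitrary coding [11]. We are not aware of matching bounds for optimization with inexact links.

We answer both questions for *coordinate-free* methods. These may combine the vectors they hold in any nonlinear, adaptive and time-varying way, but they do not use a basis common to all agents. The class contains the usual penalty, primal-dual, tracking and accelerated methods. It excludes digital coding of coordinates, which can remove small errors altogether.

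Our main result, Theorem 5.1, shows that the optimal error for 1-Lipschitz functions has order $\min\{1,\rho\}$, up to a remainder $O(m^2(1+\sigma^2m)/T)$. Here $\rho$ is the flow cost defined in (2.2). It equals $\delta D$ when $\sigma=0$ and $\sigma\sqrt{R/T}$ when $\delta=0$, where $D$ is the diameter and $R$ is the largest effective resistance. The constants depend neither on the graph nor on the dimension $n\ge2$. The same law holds for the distance to the solution in smooth strongly convex problems, with a constant depending on the smoothness. For the cycle we also obtain the sharp remainder (Theorem 5.2).

On the cycle with $\sigma=0$, the iteration of [1] with any fixed parameter has worst-case error at least of order $\min\{1,m\sqrt\delta\}$, whereas $O(m\delta)$ is attainable. For errors made by the sender, which is the kind tested in [1], exact convergence is possible on odd cycles and impossible on even ones.

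Several tools come from other fields. The lower bound is a rotational form of the shifting argument for clock synchronization [12]. The role of electrical flows in estimation from relative measurements is known [13], and the joint treatment of bias and noise by duality follows the spirit of [14]. The outer iteration combines smoothing [15] with optimistic averaging [16], and its estimate has the form known for stochastic mirror-prox [17]. Thus the order $T^{-1/2}$ alone is not new; our contribution is the lower bound and the exact dependence on the network. The relay scheme of Section 5 has a digital counterpart in [18].

Section 2 collects auxiliary facts. Section 3 states the model and proves the lower bounds. Section 4 describes the method, and Section 5 implements it in the network. Section 6 treats constraints, Section 7 treats errors made by the sender, and Section 8 concludes.

## 2. Auxiliary properties

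Throughout, $\pi_B$ is the projection onto $B$, $C$ denotes absolute constants, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The following facts are standard; see [19] and [20], respectively.

**Proposition 2.1.** *(a) If $F$ is convex on $\mathbb R^n$ and $F'$ is $1/\gamma$-Lipschitz, then*
$$
F(v)\ge F(y)+\langle F'(y),v-y\rangle+\tfrac\gamma2\|F'(v)-F'(y)\|^2. \tag{2.1}
$$
*(b) Let $f_i$ be convex and 1-Lipschitz. Set $F_i(y)=\min_x\{f_i(x)+\|x-y\|^2/(2\gamma)\}$ and let $x(y)$ be the minimizer. Then $F_i$ is convex, its gradient $(y-x(y))/\gamma$ is $1/\gamma$-Lipschitz and lies in $B$, and $F_i\le f_i\le F_i+\gamma/2$.*

**Proposition 2.2.** *(a) For probability laws $P,P_0$ and a bounded function $Y$, we have $\mathbb E_PY\le \mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^Y$.*

*(b) If $\omega$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Ee^{\langle g,\omega\rangle}\le e^{\|g\|^2/(2d)}$.*

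Let $G$ be connected with $m\ge2$ vertices. A flow assigns numbers $\varphi_{ij}=-\varphi_{ji}$ to the edges; its norms count each edge once. Given $\delta,\sigma\ge0$ and $T\ge1$, set
$$
\operatorname{cost}(\varphi)=\delta\|\varphi\|_1+\frac{\sigma}{\sqrt T}\|\varphi\|_2,\qquad
\rho=\max_{i\ne j}\ \min_{\varphi\text{ a unit flow from }i\text{ to }j}\operatorname{cost}(\varphi). \tag{2.2}
$$
Clearly $\rho\ge\delta D$. Let $\Theta$ be the set of $\theta\in\mathbb R^m$ such that
$$
\sum_{\{i,j\}\in G}\big[\,|\theta_i-\theta_j|-\delta\,\big]_+^2\le\sigma^2/T .
$$

**Lemma 2.1.** *Let $\delta+\sigma>0$.*

*(a) We have $\rho=\max_{\theta\in\Theta}(\max_i\theta_i-\min_i\theta_i)$.*

*(b) Let $\varphi$ be a cheapest flow carrying one probability distribution on the vertices to a different one. Then $\operatorname{cost}(\varphi)\le\rho$, the arcs with $\varphi_{ij}>0$ form an acyclic graph, and every directed path of length $\ell$ in this graph satisfies $\delta\ell\le\rho$.*

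**Proof.** The cost is the support function of the sum of an $\ell_\infty$-ball of radius $\delta$ and an $\ell_2$-ball of radius $\sigma/\sqrt T$. Also, $\theta\in\Theta$ exactly when its edge differences lie in this sum. Hence a flow with net inflows $a_j$ satisfies
$$
\langle a,\theta\rangle=\sum_{\{i,j\}}\varphi_{ij}(\theta_j-\theta_i)\le\operatorname{cost}(\varphi)\qquad\forall\theta\in\Theta.
$$
A cheapest flow has a Lagrange multiplier $\theta$ whose differences form a subgradient of the cost. This $\theta$ lies in $\Theta$ and gives equality. This proves (a) and the cost bound in (b).

On every arc with $\varphi_{ij}>0$, the subgradient condition reads
$$
\theta_j-\theta_i=\delta+\frac{\sigma\varphi_{ij}}{\sqrt T\|\varphi\|_2}.
$$
The right side is positive and at least $\delta$. Together with (a), this gives the remaining claims. $\square$

## 3. The basic problem formulation and lower bounds

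In each of $T$ rounds, an agent may send one vector to each neighbour. We use the following assumptions.

**(A1)** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

**(A2)** A transmitted vector $w$ is received as $w+b+\xi$, where
$$
\|b\|\le\delta\max\{1,\|w\|\},\qquad \mathbb E[\xi\mid\mathcal F]=0,\qquad \mathbb E[\|\xi\|^2\mid\mathcal F]\le\sigma^2\max\{1,\|w\|\}^2 .
$$
Messages are ordered by rounds, and in a fixed way within a round. The history $\mathcal F$ contains $w$ and all earlier messages and errors.

For $\|w\|\le1$ this is the usual additive model. The factor $\|w\|$ only prevents the agents from suppressing errors by amplification.

**(A3)** The method is coordinate-free. Each agent keeps a list of vectors, initially containing only zero. It may append:

- a linear combination of listed vectors;
- a received vector;
- the least-norm subgradient of $f_i$, or its proximal point with any parameter, at a listed vector.

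It sends listed vectors and finally outputs a listed vector $x_i\in B$. Its choices are measurable functions of the inner products of listed vectors, the values of $f_i$ at them, the data $G,i,\delta,\sigma,T$, and random numbers. Neighbours may also exchange any such scalars without error.

Our methods do not use the last possibility. Let $f^*$ be the optimal value of (1.1), and define
$$
\mathcal E_T=\inf_{\text{methods}}\ \sup_{\text{functions, errors}}\ \max_l\ \mathbb E f(x_l)-f^* .
$$

We also consider the *smooth problem*. Here, in addition to (A1), the gradients $f_i'$ are $L$-Lipschitz for a given $L>0$, and the goal is the minimizer $v^*$ of $f(v)+\frac12\|v\|^2$. Note that $v^*=-f'(v^*)\in B$. We define $\mathcal E'_T$ in the same way, with the criterion $\max_l\|x_l-v^*\|_{L^2}$. The zero output shows that $\mathcal E_T,\mathcal E'_T\le1$.

The idea of the lower bound is that an agent cannot tell a rotated message from a rotation of its neighbour's data.

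**Lemma 3.1.** *Let $n\ge2$. Suppose that $\min_i\theta_i=0$, $\max_i\theta_i=\vartheta\in(0,1]$, and*
$$
\sum_{\{i,j\}\in G}\big[\,|\theta_i-\theta_j|-\delta\,\big]_+^2\le\frac{\sigma^2}{64T}. \tag{3.1}
$$
*Then $\mathcal E_T\ge\vartheta/40$ and $\mathcal E'_T\ge\vartheta/40$.*

**Proof.** Replacing $\theta$ by $\vartheta-\theta$ if necessary, we may assume that $\theta_i\ge\vartheta/2$ for at least half of the agents. Split $[\vartheta/2,\vartheta]$ into four equal intervals. One of them, with midpoint $\psi$, contains $\theta_i$ for a set $W$ of at least $m/8$ agents. Choose $l$ with $\theta_l=0$.

Fix a unit vector $a$, and let $\omega$ be a uniformly random unit vector orthogonal to $a$. Let $U(t)$ be the rotation by the angle $t$ from $a$ towards $\omega$, acting as the identity on the orthogonal complement of their plane. Set $a_i=U(\theta_i)a$ and $c=U(\psi)a$. Then $\|a_i-c\|\le\vartheta/16$ for $i\in W$.

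For $i\in W$ take $f_i(v)=\|v-a_i\|$, or $f_i(v)=-\langle a_i,v\rangle$ in the smooth problem. The other functions are zero.

Write $\theta_j-\theta_i=t_{ij}+\epsilon_{ij}$ with $|t_{ij}|\le\delta$ and $|\epsilon_{ij}|=[|\theta_i-\theta_j|-\delta]_+$. Let the link from $i$ to $j$ act as
$$
w\mapsto U(t_{ij})w+\sigma\max\{1,\|w\|\}\,\zeta, \tag{3.2}
$$
with independent $\zeta\sim N(0,I/n)$. This satisfies (A2).

Now multiply every vector of every agent $j$ by $U(-\theta_j)$. The inner products within each list are unchanged, and proximal points and least-norm subgradients rotate with the function. By (A3) we obtain a run of the same method on the problem with all $a_i$ replaced by $a$. Its links have the form (3.2), with $U(-\epsilon_{ij})$ in place of $U(t_{ij})$. The output $x_l$ is unchanged.

Let $P_\omega$ be the law of this run, and let $P_0$ be the law when each $U(-\epsilon_{ij})$ is replaced by $I$. The law $P_0$ does not depend on $\omega$. One message contributes at most $n\epsilon_{ij}^2/(2\sigma^2)$ to the relative entropy, and an edge carries at most $2T$ messages. The chain rule and (3.1) give
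$$
\mathrm{KL}(P_\omega\|P_0)\le n/64 .
$$
If $\sigma=0$, the two laws coincide.

Fix $\lambda>0$, and let $g$ be the projection of $x_l/(\lambda\sin\psi)$ onto $B\cap a^\perp$. Apply Proposition 2.2(a) to $Y=\frac n8\langle g,\omega\rangle$ and average over $\omega$. Jensen's inequality and Proposition 2.2(b) yield
$$
\frac n8\,\mathbb E\langle g,\omega\rangle\le\frac n{64}+\frac{n^2}{128(n-1)}\le\frac n{32}.
$$
The projection of $c/\sin\psi$ onto $B\cap a^\perp$ is $\omega$. Since projections are nonexpansive,
$$
\mathbb E\|x_l/\lambda-c\|\ge\sin\psi\,\big(1-\mathbb E\langle g,\omega\rangle\big)\ge\tfrac34\sin(\vartheta/2)\ge\vartheta/3. \tag{3.3}
$$

In the first problem,
$$
f(x_l)-f^*\ge f(x_l)-f(c)\ge\frac{|W|}m\big(\|x_l-c\|-\vartheta/8\big),
$$
and we use (3.3) with $\lambda=1$. In the smooth problem we take $\lambda=|W|/m$, for which $\|v^*-\lambda c\|\le\lambda\vartheta/16$. In both cases the mean error is at least $\frac18(\frac13-\frac18)\vartheta\ge\vartheta/40$. The same bound therefore holds for some fixed $\omega$. $\square$

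**Theorem 3.1.** *Under (A1)–(A3), for $n\ge2$, both $\mathcal E_T$ and $\mathcal E'_T$ are at least $\min\{1,\rho\}/320$.*

**Proof.** We may assume $\rho>0$. Take a maximizer in Lemma 2.1(a), shift its minimum to zero, and multiply it by $t=\min\{1,1/\rho\}/8$. Since $[t|x|-\delta]_+\le t[|x|-\delta]_+$, condition (3.1) holds. Apply Lemma 3.1 with $\vartheta=t\rho$. $\square$

The hard instances are thus Fermat–Weber problems, with isotropic Gaussian noise and a small fixed rotation on each link. For the cycle we also need the known bound for exact links [9, 10]. We include its proof in our model.

**Proposition 3.1.** *If $G$ is a cycle and $n\ge6T/m+2$, then $\mathcal E_T\ge\min\{1,m/T\}/32$.*

**Proof.** Take zero errors and $k=\lfloor6T/m\rfloor+2$. Choose two arcs of $\lceil m/4\rceil$ agents each, at distance at least $m/6$. Set
$$
\chi_0(v)=|v_1-k^{-1/2}|,\qquad \chi_j(v)=|v_{j+1}-v_j|,\quad 1\le j<k .
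$$
Agents in the first arc hold $k^{-1/2}\sum_{j\text{ even}}\chi_j$, those in the second hold $k^{-1/2}\sum_{j\text{ odd}}\chi_j$, and the rest hold zero. Then (A1) holds and $f^*=0$.

Suppose that the list of an agent is supported on the first $j$ coordinates. Local operations can reach coordinate $j+1$ only if the agent holds $\chi_j$, and they cannot go further. So each coordinate after the first requires a passage between the arcs. As $(k-1)m/6>T$, every output has zero $k$-th coordinate. At such points $\sum_j\chi_j\ge k^{-1/2}$, and hence $f\ge1/(4k)$. $\square$

## 4. Penalty method with averaging

Fix an agent $r$, called the root. In this section we suppose that two operations are available.

**(B1)** *Distribution* turns a vector $z\in B$ held by the root into estimates $z_i$ of $z$ held by all agents. *Collection* turns vectors $g_i\in B$ held by the agents into an estimate $\hat g$ of their mean $\bar g$, held by the root. Given the history before an operation, the error of each estimate has mean of norm at most $\beta$ and second moment at most $s^2$.

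The root never transmits the points at which the local problems are solved. Each agent forms these points itself by averaging what it has received, so the errors are averaged too.

**Method (APM).** Choose an integer $K\ge1$ and set
$$
\gamma=\frac1K+\frac s{\sqrt K},\qquad \alpha=\frac1{16\gamma K^2},\qquad A_k=\frac{k(k+1)}2 .
$$
Start with $u^0=\hat g^0=y_i^0=0$. For $k=1,\dots,K$ perform the following steps.

1. The root computes $z^k=\pi_B[u^{k-1}-\alpha k\hat g^{k-1}]$ and distributes it.
2. Agent $i$ sets $y_i^k=(A_{k-1}y_i^{k-1}+kz_i^k)/A_k$ and finds the solution $x_i^k$ of the penalized problem $\min_x\{f_i(x)+\|x-y_i^k\|^2/(2\gamma)\}$. It sets $g_i^k=(y_i^k-x_i^k)/\gamma$.
3. The root collects $\hat g^k$ and sets $u^k=\pi_B[u^{k-1}-\alpha k\hat g^k]$.

Agent $l$ outputs $x_l=\pi_B[y_l^K]$.

We first record three estimates. Write $\Delta g^k=g^k-g^{k-1}$ for any sequence, put $g_i^0=0$, and let $\bar y=\sum_kkz^k/A_K\in B$. Splitting each error into its conditional mean and a martingale difference gives
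$$
\|y_i^K-\bar y\|_{L^2}\le\beta+2s/\sqrt K. \tag{4.1}
$$
Condition (B1) also gives
$$
\mathbb E\|\Delta\hat g^k\|^2\le2\,\mathbb E\|\Delta\bar g^k\|^2+8s^2. \tag{4.2}
$$
Finally, let $F$ satisfy (2.1). Use (2.1) at $y=y_i^k$ for the points $y_i^{k-1}$ and $v$, and add the results with weights $A_{k-1}$ and $k$:
$$
\begin{aligned}
A_kF(y_i^k)-A_{k-1}F(y_i^{k-1})-kF(v)\le{}& k\langle F'(y_i^k),z_i^k-v\rangle-\tfrac{\gamma k}2\|F'(y_i^k)-F'(v)\|^2\\
&-\tfrac{\gamma A_{k-1}}2\|F'(y_i^k)-F'(y_i^{k-1})\|^2 .
\end{aligned} \tag{4.3}
$$

**Theorem 4.1.** *Under (A1) and (B1), Method (APM) satisfies, for every $l$,*
$$
\mathbb Ef(x_l)-f^*\le5\beta+30\big(1/K+s/\sqrt K\big).
$$

**Proof.** Let $v$ solve (1.1), and apply (4.3) to the functions $F_i$ of Proposition 2.1. We have $A_{k-1}\ge k^2/4$ for $k\ge2$, and $\|\Delta g_i^1\|\le1$. Summation gives
$$
A_K[F_i(y_i^K)-F_i(v)]\le\frac\gamma8+\sum_k\Big[k\langle g_i^k,z_i^k-v\rangle-\frac{\gamma k^2}8\|\Delta g_i^k\|^2\Big].
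$$
The vector $g_i^{k-1}$ is known before $z^k$ is distributed. Writing $g_i^k=g_i^{k-1}+\Delta g_i^k$, we obtain
$$
\mathbb E\,k\langle g_i^k,z_i^k-z^k\rangle\le k\beta\,\mathbb E\|g_i^{k-1}\|+\frac{\gamma k^2}{16}\mathbb E\|\Delta g_i^k\|^2+\frac{4s^2}\gamma, \tag{4.4}
$$
where $\|g_i^{k-1}\|\le1$. Similarly, $\mathbb E\langle\bar g^k-\hat g^k,z^k-v\rangle\le2\beta$.

The two projections made by the root yield
$$
\begin{aligned}
2\alpha k\langle\hat g^k,u^k-v\rangle&\le\|u^{k-1}-v\|^2-\|u^k-v\|^2-\|u^k-u^{k-1}\|^2,\\
2\alpha k\langle\hat g^{k-1},z^k-u^k\rangle&\le\|u^k-u^{k-1}\|^2-\|z^k-u^k\|^2 .
\end{aligned}
$$
Add to them the inequality $2\alpha k\langle\Delta\hat g^k,z^k-u^k\rangle\le\alpha^2k^2\|\Delta\hat g^k\|^2+\|z^k-u^k\|^2$ and sum over $k$:
$$
\sum_kk\langle\hat g^k,z^k-v\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_kk^2\|\Delta\hat g^k\|^2 .
$$

Now average over $i$ and combine these estimates with (4.2). Since $\alpha\le\gamma/16$, the terms containing $\Delta g_i^k$ and $\Delta\bar g^k$ have nonpositive total. Division by $A_K\ge K^2/2$ gives
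$$
\frac1m\sum_i\mathbb E[F_i(y_i^K)-F_i(v)]\le3\beta+\frac\gamma8+\frac1{\alpha K^2}+\frac{8s^2}{\gamma K}+8\alpha s^2K\le3\beta+25\gamma,
$$
where we used $s^2\le\gamma^2K$. Replacing $F_i$ by $f_i$ costs $\gamma/2$. By (A1) and (4.1), moving from the points $y_i^K$ to $\bar y$ and then to $x_l$ costs at most $2\beta+4\gamma$. $\square$

For the smooth problem we keep the averaging in Step 2 and the output rule, but use
$$
g_i^k=f_i'(y_i^k),\qquad z^k=\pi_B\Big[-\frac1{A_k}\Big(\sum_{t<k}t\hat g^t+k\hat g^{k-1}\Big)\Big]. \tag{4.5}
$$

**Theorem 4.2.** *For the smooth problem under (B1), the variant (4.5) satisfies, for every $l$,*
$$
\|x_l-v^*\|_{L^2}\le C\sqrt{1+L}\,\big(\beta+1/K+s/\sqrt K\big).
$$

**Proof.** Let $\Psi_k(z)=\sum_{t\le k}t(\langle\hat g^t,z\rangle+\frac12\|z\|^2)$. The point $z^k$ minimizes the $A_k$-strongly convex function $\Psi_k(z)-k\langle\Delta\hat g^k,z\rangle$ on $B$. As $k^2\le2A_k$, it follows that
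$$
\min_B\Psi_k+\|\Delta\hat g^k\|^2\ge\Psi_k(z^k)\ge\min_B\Psi_{k-1}+k\big(\langle\hat g^k,z^k\rangle+\tfrac12\|z^k\|^2\big).
$$
Summing and using $\min_B\Psi_K\le\Psi_K(v^*)$, we get
$$
\sum_kk\big(\langle\hat g^k+v^*,z^k-v^*\rangle+\tfrac12\|z^k-v^*\|^2\big)\le\sum_k\|\Delta\hat g^k\|^2. \tag{4.6}
$$

Set $\tilde g_i^k=g_i^k-f_i'(v^*)$ for $k\ge1$, and $\tilde g_i^0=0$. Apply (4.3), with $\gamma=1/L$ and $v=v^*$, to the nonnegative function $f_i(y)-f_i(v^*)-\langle f_i'(v^*),y-v^*\rangle$. Since $\Delta\tilde g_i^1=\tilde g_i^1$, summation gives
$$
\sum_kk\langle\tilde g_i^k,z_i^k-v^*\rangle\ge\sum_k\Big[\frac k{4L}\|\tilde g_i^k\|^2+\frac{k^2}{8L}\|\Delta\tilde g_i^k\|^2\Big].
$$
Estimate (4.4) holds for $\tilde g_i^k$ with $\gamma=1/L$, and
$$
k\beta\|\tilde g_i^{k-1}\|\le\frac{k-1}{4L}\|\tilde g_i^{k-1}\|^2+2kL\beta^2 .
$$
Averaging over $i$ and using $f'(v^*)=-v^*$, we obtain
$$
\sum_kk\,\mathbb E\langle\bar g^k+v^*,z^k-v^*\rangle\ge\sum_{k\ge2}\frac{k^2}{16L}\mathbb E\|\Delta\bar g^k\|^2-2L\beta^2A_K-4Ls^2K .
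$$
Also, $\mathbb E\langle\hat g^k-\bar g^k,z^k-v^*\rangle\ge-\beta^2-\frac14\mathbb E\|z^k-v^*\|^2$.

Insert these bounds and (4.2) into (4.6). The term $2\|\Delta\bar g^k\|^2$ is at most $8$, and it is absorbed when $k\ge2$ and $k^2\ge32L$. Thus
$$
\frac14\sum_kk\,\mathbb E\|z^k-v^*\|^2\le(1+2L)\beta^2A_K+(4L+8)s^2K+8\big(1+\sqrt{32L}\big).
$$
Jensen's inequality now bounds $\|\bar y-v^*\|_{L^2}$, and (4.1) completes the proof. $\square$

## 5. Implementation issues

It remains to realize (B1). If every agent forwards messages at once, the noise can grow exponentially along a path. If every agent waits for all repetitions of a message, most links stay idle. We therefore average over short blocks while the messages keep moving.

### 5.1. Streams

Let $H$ be an acyclic set of arcs of $G$, with weights $q_{ij}\ge0$ such that $\sum_iq_{ij}\le1$. Agent $j$ holds a vector $d_j$ and wishes to compute
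$$
S_j=d_j+\sum_iq_{ij}S_i .
$$
Choose a scale $\eta>0$, a length $N$, and block lengths $h_j$ that are powers of two dividing $N$.

Agent $j$ receives sequences $S_i(t)+e_{ij}(t)$, $t=1,\dots,N$, and forms
$$
d_j+\sum_iq_{ij}\big(S_i(t)+e_{ij}(t)\big).
$$
In each consecutive block of $h_j$ terms, it replaces all terms by their mean. The result is the sequence $S_j(t)$. It sends $S_j(t)/\eta$ along its outgoing arcs, one term per round, and the receivers multiply by $\eta$.

Agent $j$ adds a delay of at most $h_j$ rounds. The total time is therefore at most $N$ plus the largest sum of block lengths along a directed path. Block averaging preserves means over $t$, which we denote by bars, so
$$
\bar S_j=d_j+\sum_iq_{ij}(\bar S_i+\bar e_{ij}). \tag{5.1}
$$
In this section all expectations are conditional on the history before the current distribution or collection.

**Lemma 5.1.** *Let (A2) hold and $\|S_j\|_{L^2}\le\eta$ for all $j$. Suppose that every directed path $i_0,\dots,i_\ell$ in $H$ satisfies*
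$$
\delta\ell\le\frac16,\qquad \sigma^2\sum_{k=1}^\ell\frac1{\max\{h_{i_k},\dots,h_{i_\ell}\}}\le\frac1{36}. \tag{5.2}
$$
*Then, for any fixed coefficients $\varphi_{ij}$, the vector $Y=\sum_{(i,j)\in H}\varphi_{ij}\bar e_{ij}$ satisfies*
$$
\|\mathbb EY\|\le3\eta\delta\|\varphi\|_1,\qquad
\|Y\|_{L^2}\le3\eta\big(\delta\|\varphi\|_1+\sigma\|\varphi\|_2/\sqrt N\big). \tag{5.3}
$$

**Proof.** Suppose that $\|S_i(t)\|_{L^2}\le2\eta$. By (A2), the adversarial and centred parts of $e_{ij}(t)$ then have $L^2$-norms at most $3\eta\delta$ and $3\eta\sigma$. The centred parts of different messages are orthogonal in $L^2$. So (5.3) follows once we prove $\|S_j(t)\|_{L^2}\le2\eta$ for all $j$ and $t$.

We use induction in a topological order. If $\Pi_j$ denotes the block averaging of agent $j$, then
$$
S_j(\cdot)-S_j=\Pi_j\sum_iq_{ij}\big(S_i(\cdot)-S_i+e_{ij}(\cdot)\big).
$$
Consider a backward random walk from $j$ that moves according to the weights $q$ and stops with the remaining probability. Unrolling the recursion expresses $S_j(\cdot)-S_j$ as the average, over the paths $i_0,\dots,i_\ell=j$ of this walk, of
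$$
\sum_{k=1}^\ell\Pi_{i_\ell}\cdots\Pi_{i_k}\,e_{i_{k-1}i_k}(\cdot).
$$
The blocks are nested, so each product of operators equals its factor with the longest block. By the induction hypothesis, orthogonality and (5.2), each entry of the last sequence has $L^2$-norm at most $3\eta(\frac16+\frac16)=\eta$. $\square$

Streams give collection directly. Let $\varphi$ be an acyclic flow carrying the uniform distribution to the root, and let $H$ consist of its positive arcs. Put
$$
o_j=\frac1m+\sum_{i:(i,j)\in H}\varphi_{ij},\qquad q_{ij}=\frac{\varphi_{ij}}{o_j},\qquad d_j=\frac{g_j}{mo_j}.
$$
Every $S_j$ is a convex combination of the $g_i$, so we may take $\eta=1$. The outflow of $j\ne r$ is $o_j$, while the root has no outflow and $o_r=1$. Multiplying (5.1) by $o_j$ and summing gives
$$
\hat g:=\bar S_r=\bar g+\sum_{(i,j)\in H}\varphi_{ij}\bar e_{ij}. \tag{5.4}
$$

### 5.2. Arbitrary networks

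Distribution is harder, since each agent needs its own cheapest flow and these flows compete for the links. We let all agents share one set of measurements, after which only small corrections travel separately.

**Theorem 5.1.** *Under (A1)–(A3), for every connected graph, every $n\ge2$ and every $T\ge1$,*
$$
\frac{\min\{1,\rho\}}{320}\le\mathcal E_T\le C\Big(\rho+\frac{m^2(1+\sigma^2m)}T\Big).
$$
*The same bounds hold for $\mathcal E_T'$, with $C\sqrt{1+L}$ in place of $C$.*

**Proof.** The lower bound is Theorem 3.1. If $\delta=\sigma=0$, a spanning tree realizes (B1) exactly in $O(m)$ rounds. If $\rho>1/6$, the zero output suffices. So let $0<\rho\le1/6$.

All agents use the same block length $h$, the least power of two with $h\ge\max\{1,36\sigma^2m\}$. Set
$$
N=m^2h,\qquad \kappa=\sigma\sqrt{m/N}\le\frac1{6m}.
$$
Condition (5.2) holds on a shortest-path tree rooted at $r$. By Lemma 2.1(b), it also holds on the positive arcs of the cheapest flows used below.

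For collection we use (5.4) with a cheapest flow. This takes at most $2N$ rounds. By (5.3), the error has mean of norm at most $3\rho$ and $L^2$-norm at most $3\rho(1+\sqrt{T/N})$.

Distribution has three phases.

*Phase 1: rough copies.* Send $z$ down the shortest-path tree by a stream of length $N$, with $q_{ij}=\eta=1$, $d_r=z$ and the other $d_j$ zero. The agents obtain copies $z_j'$ such that
$$
z_r'=z,\qquad\|z_j'-z\|_{L^2}\le3(\rho+\kappa)\le1 .
$$

*Phase 2: measuring differences.* Every agent $i$ sends $z_i'$ to all its neighbours $N$ times. Neighbour $j$ averages these messages and obtains $z_i'+e'_{ij}$. Since $\|z_i'\|_{L^2}\le2$, the errors $e'_{ij}$ satisfy (5.3) with $\eta=1$.

*Phase 3: corrections.* For each $l\ne r$ in turn, take a cheapest unit flow $\varphi$ from $r$ to $l$. On its positive arcs set
$$
q_{ij}=\frac{\varphi_{ij}}{\sum_{i'}[\varphi_{i'j}]_+},\qquad d_r=0,\qquad d_j=\sum_iq_{ij}(z_i'+e'_{ij}-z_j').
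$$
Then $S_r+z_r'=z$, and $S_j+z_j'=\sum_iq_{ij}(S_i+z_i'+e'_{ij})$ at the other vertices of the flow. Hence $S_j$ equals $z-z_j'$ plus an average of sums of $e'_{ij}$ along directed paths. Lemma 2.1(b) and (5.3) give
$$
\|S_j\|_{L^2}\le\eta:=6(\rho+\kappa)\le3/2 .
$$
Run a stream with this scale and the shorter length $N/m$. The summation used for (5.4) now gives
$$
z_l:=z_l'+\bar S_l=z+\sum_{\varphi_{ij}>0}\varphi_{ij}(e'_{ij}+\bar e_{ij}).
$$
By (5.3), the mean error has norm at most $3(1+\eta)\rho\le8\rho$, and
$$
\|z_l-z\|_{L^2}\le8\rho+\frac{3\sigma\|\varphi\|_2}{\sqrt N}\big(1+\eta\sqrt m\big)
\le8\rho+\frac{3\sigma\|\varphi\|_2}{\sqrt N}\big(2+6\rho\sqrt m\big).
$$
We have $\sigma\|\varphi\|_2\le\rho\sqrt T$. Since $\varphi$ is an average of simple paths, we also have $\|\varphi\|_2\le\sqrt m$. Finally, $\sigma m/\sqrt N\le1/6$. Therefore (B1) holds with
$$
\beta=8\rho,\qquad s=11\rho+6\rho\sqrt{T/N}.
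$$

The three phases take at most $2N$, $N$ and $2N$ rounds, so one iteration takes at most $7N$. If $T<7N$, use the zero output. Otherwise take $K=\lfloor T/(7N)\rfloor\ge T/(14N)$. Then
$$
\beta+1/K+s/\sqrt K\le C(\rho+N/T).
$$
As $N\le Cm^2(1+\sigma^2m)$, Theorems 4.1 and 4.2 give the result. $\square$

Since $\rho\ge\delta+\sigma/\sqrt{mT}$, the remainder is negligible for large $T$ whenever $\delta+\sigma>0$. In particular, for $\delta=0$, $\sigma>0$ and fixed $L$, the optimal mean-square error in the smooth problem has order $\sigma^2R/T$ for large $T$.

### 5.3. A shorter delay and the cycle

On a tree, block lengths of many different sizes reduce the delay almost to the diameter.

**Theorem 5.2.** *Suppose that (A1)–(A3) hold.*

*(i) On every connected graph,*
$$
\mathcal E_T\le C\Big(D\delta+\sigma\sqrt{D/T}+\frac{D(1+\sigma^2\ln^2(2D))}T\Big).
$$
*The same holds for $\mathcal E'_T$, with $C\sqrt{1+L}$ in place of $C$.*

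*(ii) If $G$ is a cycle, $T\ge\sigma^2m\ln^4m$ and $n\ge6T/m+2$, then $\mathcal E_T$ is within absolute constant factors of*
$$
\min\Big\{1,\ m\delta+\sigma\sqrt{m/T}+m/T\Big\}.
$$

**Proof.** (i) We may assume $\delta D\le1/6$. Both operations use a shortest-path tree rooted at $r$.

Let $\nu(d)$ be the largest power of two dividing $d$. Let $\mu$ be the least number $2^k$, $k\in\mathbb Z$, with $\mu\ge72\sigma^2(1+\ln D)$; for $\sigma=0$ put $\mu=0$. An agent at depth $d$ uses the block length $\max\{1,\mu\,\nu(d+1)\}$.

Among any $k$ consecutive positive integers, one has $\nu\ge k/2$. So for $\sigma>0$ the second expression in (5.2) is at most
$$
\frac{2\sigma^2}\mu\sum_{k=1}^D\frac1k\le\frac1{36},
$$
whichever way the path is directed.

Since $\sum_{d\le M}\nu(d)\le M(1+\log_2M)$, the sum of block lengths along a directed path is at most
$$
(D+1)\big(1+\mu(1+\log_2(D+1))\big).
$$
Let $N$ be the least power of two not below this number. Then $N\le CD(1+\sigma^2\ln^2(2D))$, and each stream takes at most $2N$ rounds.

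For distribution, a stream is sent down the tree as in Phase 1. For collection we use (5.4). The tree flows involved satisfy $\|\varphi\|_2^2\le\|\varphi\|_1\le D$. By (5.3), condition (B1) holds with
$$
\beta=3\delta D,\qquad s=3\delta D+3\sigma\sqrt{D/N}.
$$
Apply Theorems 4.1 and 4.2 with $K=\lfloor T/(4N)\rfloor$, or use the zero output if $K=0$.

(ii) The condition on $T$ gives $\sigma^2m\ln^2m/T\le\sigma\sqrt{m/T}$, so the upper bound follows from (i). The vector $\theta_i=(\delta+\sigma/\sqrt{mT})\operatorname{dist}_G(i,r)$ lies in $\Theta$. Hence
$$
\rho\ge\lfloor m/2\rfloor\big(\delta+\sigma/\sqrt{mT}\big).
$$
Theorem 3.1 and Proposition 3.1 give the lower bound. $\square$

## 6. Application to feasibility and constrained problems

Let agent $i$ hold a nonempty closed convex set $X_i$. The intersection of these sets may be empty. We measure the violation by
$$
p(v)=\frac1m\sum_i\operatorname{dist}(v,X_i),\qquad p^*=\min_Bp .
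$$
Unlike the cyclic penalty in [1], this function does not depend on the network.

Minimizing $p$ is a case of (1.1), so the upper bounds of Section 5 apply to the feasibility problem. The lower bound of Theorem 3.1 applies too, because its instances correspond to $X_i=\{a_i\}$ for $i\in W$ and $X_i=\mathbb R^n$ otherwise.

Now let the agents also hold functions satisfying (A1), and put
$$
f^{**}=\min\{f(v):v\in B,\ p(v)=p^*\}.
$$
Let $\varepsilon$ be the smaller of the upper bounds for $\mathcal E_T$ in Theorems 5.1 and 5.2(i).

**Proposition 6.1.** *Let $M\ge1$, and apply the corresponding implementation of (APM) to the functions $(f_i+M\operatorname{dist}(\cdot,X_i))/(1+M)$. Then*
$$
\mathbb Ef(x_l)\le f^{**}+(1+M)\varepsilon,\qquad \mathbb Ep(x_l)\le p^*+2\varepsilon+2/M .
$$
*If, in addition, $\min_B(f+(M-1)p)=f^{**}+(M-1)p^*$, then $\mathbb Ep(x_l)\le p^*+(1+M)\varepsilon$.*

**Proof.** The modified functions satisfy (A1), so
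$$
\mathbb E[f(x_l)-f^{**}]+M\,\mathbb E[p(x_l)-p^*]\le(1+M)\varepsilon .
$$
The three claims follow, respectively, from $p\ge p^*$, from $f\ge f^{**}-2$ on $B$, and from the additional assumption. $\square$

For $\delta=0$, the choice $M=\max\{1,\varepsilon^{-1/2}\}$ drives both error bounds to zero as $T\to\infty$. This needs neither consistency nor a constraint qualification.

## 7. Errors made by the sender

In the perturbed test of [1, Example 4], all neighbours of an agent receive the same wrong vector. We now consider this kind of error.

**(A2′)** In each round, an agent sends a single vector $w$. All its neighbours receive the same vector $w+b$, with $\|b\|\le\delta\max\{1,\|w\|\}$ and $0<\delta\le1/5$. The error may change arbitrarily between rounds and is unknown to the sender.

Let $\mathcal E^{\mathrm s}_T$ denote the optimal error under (A1), (A2′) and (A3).

**Theorem 7.1.** *Let $G$ be connected and $n\ge2$.*

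*(i) If $G$ is not bipartite, then $\mathcal E^{\mathrm s}_T\le Cm^2\ln(mT)/T$.*

*(ii) If $G$ is bipartite, then $\mathcal E^{\mathrm s}_T\ge\delta/40$ for all $T$, and $\limsup_{T\to\infty}\mathcal E^{\mathrm s}_T\le10\delta$.*

**Proof.** Let $i$ and $l$ have a common neighbour $j$, and let $i$ hold $w$ with $\|w\|\le\eta$. Agent $i$ sends $w/\eta$, and $j$ resends what it received. Both $i$ and $l$ obtain the same vector $w'$, and
$$
\|w-\eta w'\|\le(2\delta+\delta^2)\eta\le\eta/2 .
$$
Agent $l$ adds $\eta w'$ to its estimate, which is initially zero. Agent $i$ knows the residual $w-\eta w'$ exactly and repeats the procedure with it, using the scale $\eta/2$. After $k$ repetitions, $l$ knows $w$ up to an error $2^{-k}\eta$.

If $G$ is not bipartite, its bipartite double cover is connected. So any two agents are joined by a walk of even length less than $2m$. Take $\eta=2$ and $k=\lceil\log_2(2mT)\rceil$. A vector from $B$ then travels along such a walk with total error at most $2m2^{-k}\le1/T$, and all its intermediate copies have norm at most $2$.

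Serving the agents one at a time realizes (B1) in $O(m^2k)$ rounds, with $\beta=s=1/T$. Theorem 4.1 gives (i).

In the bipartite case, each transfer needs at most one additional ordinary transmission. This gives $\beta=s=2\delta+1/T$, and Theorem 4.1 yields the upper bound in (ii).

For the lower bound, use the proof of Lemma 3.1 with $\sigma=0$, taking $\theta_i=\delta$ on one side of $G$ and $\theta_i=0$ on the other. The angle $t_{ij}=\pm\delta$ in (3.2) depends only on the sender, so (A2′) holds. $\square$

For comparison, consider the inner iteration of [1] on the cycle, with $n=1$, all local sets equal to $B$, and a fixed common penalty parameter. Suppose that every transmitted number is shifted by a constant $b$. After rescaling, the iteration is the forward-backward method for
$$
\min_{x\in B^m}\ \sum_i\Big[\lambda f_i(x_i)-2bx_i+\tfrac12(x_i-x_{i+1})^2\Big],\qquad x_{m+1}=x_1, \tag{7.1}
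$$
where $\lambda>0$ is proportional to the penalty parameter. Its limit points solve (7.1).

**Proposition 7.1.** *Let $m\ge3$ and $\delta>0$. For every $\lambda>0$ there are functions satisfying (A1) and a shift $|b|\le\delta$ such that every solution of (7.1) satisfies*
$$
\max_if(x_i)-f^*\ge\tfrac1{20}\min\{1,m\sqrt\delta\}.
$$

**Proof.** If $\lambda\le30\sqrt\delta/m$, take $b=\delta$ and $f_i(v)=\min\{1,\delta/\lambda\}\,v$. The solution is $x_i=1$ for all $i$, and its error is $2\min\{1,\delta/\lambda\}$. This gives the claim.

Otherwise take $b=0$ and $\ell=\lfloor m/3\rfloor\ge m/5$. Let $f_i(v)=|v-1|$ for $i\le\ell$ and $f_i(v)=|v|$ for $i>\ell$. Then $f(v)-f^*\ge v/3$ on $[0,1]$.

Every solution of (7.1) is nonnegative, since replacing negative entries by zero decreases the objective. Either $x_i=1$ for some $i\le\ell$, or
$$
2x_i-x_{i-1}-x_{i+1}=\lambda,\qquad i=1,\dots,\ell,
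$$
where $x_0=x_m$. In the latter case $x_i\ge\lambda i(\ell+1-i)/2$. Hence $\max_ix_i\ge\min\{1,\lambda m^2/200\}$, and the claim follows from $\lambda>30\sqrt\delta/m$. $\square$

Sending the parameter to zero does not help. For $f_i(v)=v$, $b=\delta$ and any $\lambda<2\delta$, problem (7.1) selects the worst point of $B$.

## 8. Conclusions

For coordinate-free methods and convex Lipschitz functions, the accuracy permitted by inexact links is determined by one flow problem on the network, up to absolute constants and a remainder of order $1/T$. The diameter governs adversarial errors, and the effective resistance governs centred ones. A penalty method attains this accuracy when the agents average the points they receive and route messages along the cheapest flows.

Several questions remain open. We do not claim that the remainder in Theorem 5.1, or the dependence on $L$ in the smooth problem, is optimal. Our implementation uses a known graph, known error levels and a designated root, and it would be useful to remove these requirements. The method has not been tested numerically.

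## References

[1] I.V. Konnov, Decentralized multi-agent optimization based on a penalty method, arXiv preprint, August 2020.

[2] Z. Chen, N. Michelusi, T. Charalambous, K. Huang, Distributed consensus, optimization, and learning under communication constraints, arXiv:2611.06524.

[3] K. Srivastava, A. Nedić, Distributed asynchronous constrained stochastic optimization, *IEEE J. Sel. Top. Signal Process.* 5 (2011).

[4] H. Reisizadeh, B. Touri, S. Mohajer, Distributed optimization over time-varying graphs with imperfect sharing of information, *IEEE Trans. Automat. Control* 68 (2023).

[5] R. Saha, S. Rini, M. Rao, A. Goldsmith, Decentralized optimization over noisy, rate-constrained networks: achieving consensus by communicating differences, arXiv:2010.11292.

[6] J. Lei, H.-F. Chen, H.-T. Fang, Asymptotic properties of primal-dual algorithm for distributed stochastic optimization over random networks with imperfect communications, *SIAM J. Control Optim.* 56 (2018).

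[7] M. Bin, I. Notarnicola, T. Parisini, Stability, linear convergence, and robustness of the Wang–Elia algorithm for distributed consensus optimization, *Proc. IEEE CDC*, 2022.

[8] N. Noorshams, M.J. Wainwright, Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links, *IEEE J. Sel. Top. Signal Process.* 5 (2011).

[9] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, *Proc. NeurIPS*, 2015.

[10] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, L. Massoulié, Optimal algorithms for non-smooth distributed optimization in networks, *Proc. NeurIPS*, 2018.

[11] O. Ayaso, D. Shah, M.A. Dahleh, Information theoretic bounds for distributed computation over networks of point-to-point channels, *IEEE Trans. Inform. Theory* 56 (2010).

[12] J. Lundelius, N. Lynch, An upper and lower bound for clock synchronization, *Inform. Control* 62 (1984).

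[13] P. Barooah, J.P. Hespanha, Estimation on graphs from relative measurements, *IEEE Control Syst. Mag.* 27 (2007).

[14] D.L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994).

[15] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005).

[16] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, *Proc. ICML*, 2019.

[17] A. Juditsky, A. Nemirovski, C. Tauvel, Solving variational inequalities with stochastic mirror-prox algorithm, *Stochastic Systems* 1 (2011).

[18] Y.H. Ling, J. Scarlett, Simple coding techniques for many-hop relaying, *IEEE Trans. Inform. Theory* 68 (2022).

[19] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[20] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
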